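\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nr}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\VIP}{VIP}
\DeclareMathOperator{\SOL}{SOL}
\DeclareMathOperator{\Proj}{Proj}

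\title[Optimal direct methods for monotone variational inequalities]
{On the optimal complexity of direct methods for monotone variational inequalities without constraint qualifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Direct methods for variational inequalities replace the feasible set by separating halfspaces, such as those produced by circumcentered reflections. We determine how many halfspaces are needed. Let $F$ be monotone and $L$-Lipschitz, let $g$ be convex and $M$-Lipschitz, and let $C=\{g\le0\}$ be nonempty and lie in a ball of radius $R$. We give an explicit method that finds $x$ with $g(x)\le\delta$ and $\ip{F(x)}{z-x}\ge-\eps$ for all $z\in C$, using $O(1+LR^2/\eps)$ evaluations of $F$ and $O(M^2R^2/\delta^2)$ calls to the constraint. The first number is necessary even when $C$ is a ball, and the second even when $F=0$. No constraint qualification is assumed, and the bounds do not involve the dimension, a multiplier or the size of $F$. We also show that the convex function $g$ is essential. With a general separating operator in its place, an affine monotone problem can require $2^{\Omega(1/\delta)}$ halfspaces when $\eps=\delta$, whereas polynomially many suffice for gradients.
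\end{abstract}

\maketitle

\section{Introduction}

\subsection{Variational inequalities}

Given a closed convex set $C\subset\R^n$ and an operator $F$ with values in $\R^n$, the problem $\VIP(F,C)$ asks for $x^*\in C$ with
\[
\ip{F(x^*)}{z-x^*}\ge0\qquad\text{for all }z\in C.
\]
We write $\SOL(F,C)$ for its solution set and $P_C$ for the Euclidean projection onto $C$. In this paper $F$ is monotone, that is, $\ip{F(x)-F(y)}{x-y}\ge0$, and $C=\{g\le0\}$ for a convex and possibly nonsmooth $g:\R^n\to\R$. Intersections of several convex sets are covered by taking a maximum.

\begin{definition}\label{def.sol}
A point $x$ is an \emph{$(\eps,\delta)$-solution} of $\VIP(F,C)$ if
\begin{equation}\label{eq.sol}
g(x)\le\delta\qquad\text{and}\qquad\ip{F(x)}{z-x}\ge-\eps\quad\text{for all }z\in C.
\end{equation}
\end{definition}

For continuous $F$, every cluster point of a sequence of $(\eps_k,\delta_k)$-solutions with $\eps_k,\delta_k\to0$ lies in $\SOL(F,C)$. Ergodic estimates usually give only a \emph{weak} solution, in which $F(x)$ in \eqref{eq.sol} is replaced by $F(z)$. The direct passage from a weak solution to \eqref{eq.sol} loses a square root of the accuracy; see \cite{MS}.

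\subsection{Direct methods for variational inequalities}

When $P_C$ is available and $F$ is Lipschitz, the extragradient method \cite{Kor} finds a weak solution in $O(1/\eps)$ steps \cite{Nem}, and anchored variants reach \eqref{eq.sol} at the same cost \cite{COZ}. Since $P_C$ is often expensive, Fukushima \cite{Fuk} proposed to project onto a halfspace containing $C$ instead. Bello Cruz and Iusem extended this approach to paramonotone \cite{BI10} and monotone \cite{BI12} operators.

Behling, Bello-Cruz, Iusem, Liu and Santos \cite{BBILS} added circumcenter steps to these two methods. For monotone $F$ their method needs a Slater point, and its convergence is ergodic. They leave convergence rates and nonergodic guarantees open. These questions are our starting point.

The halfspace methods just listed use vanishing stepsizes. Censor, Gibali and Reich \cite{CGR} asked whether the extragradient method with a constant stepsize $\beta$ still converges when both projections are made onto the current subgradient halfspace. For nonsmooth $g$ it need not. If $F\equiv(0,1)$ and $g(x)=|x_1|-x_2$, with subgradients $(\pm1,-1)$, then every step taken near the unique solution $0$ has length close to $\beta/\sqrt2$. Convergence of the iterates without exact projections has been obtained by other devices, for instance in \cite{Kon,IJT,DM}.

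The complexity results that we know for functional constraints concern weak solutions. Boob, Deng and Khalafi \cite{BDK} obtain $O(1/\eps)$ iterations for smooth and $O(1/\eps^2)$ for nonsmooth problems, with constants that depend on a Lagrange multiplier. For smooth constraints, Zhang, He and Muehlebach \cite{ZHM} give a primal method with $O(1/\eps^2)$ iterations. Yao, Jolaoso, Shehu and Yao \cite{YJSY} improve its gap complexity to $O(1/\eps)$, with a feasibility bound that does not tend to zero. Also for smooth constraints, Wu, Luo and Ouyang \cite{WLO} use $O(1/\eps)$ operator values and $O(1/\sqrt\eps)$ constraint gradients, separating the two costs in the spirit of sliding methods \cite{Lan}.

\subsection{Circumcenters and approximate projections}

We use the following property of a separating halfspace.

\begin{definition}\label{def.cut}
Let $h:\R^n\to\R$ be convex and $M$-Lipschitz, with $\{h\le0\}\neq\emptyset$, and let $h(y)>0$. A \emph{cut of $h$ at $y$} is an affine function $c$ such that
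\[
c\le h\ \text{ on }\R^n\qquad\text{and}\qquad\dist(y,\{c\le0\})\ge h(y)/M.
\]
A \emph{constraint call} receives a point $y$ and a level $t$ with $\{g\le t\}\ne\emptyset$. It returns $g(y)$ and, if $g(y)>t$, a cut of $g-t$ at $y$.
\end{definition}

The linearization given by any subgradient is a cut. Circumcenter steps give cuts as well. Let $g=\max_{i\le m}g_i$, where each $g_i$ is convex and $M_0$-Lipschitz. For the indices with $g_i(y)>t$, take $u_i\in\partial g_i(y)$ and put $v_i=(g_i(y)-t)u_i/\nr{u_i}^2$. The approximate circumcentered-reflection step of \cite{Ara,BBILS}, which is Pierra's extrapolated step \cite{Pie} for the linearized constraints, is
\[
y\longmapsto y-\frac{\sum_i\nr{v_i}^2}{\nr{\sum_iv_i}^2}\sum_iv_i.
\]
It projects $y$ onto $\{c\le0\}$, where $c$ is the convex combination of the functions $g_i(y)-t+\ip{u_i}{\cdot-y}$ with weights proportional to $(g_i(y)-t)/\nr{u_i}^2$. By the Cauchy--Schwarz inequality, the step has length at least $(\frac1m\sum_i\nr{v_i}^2)^{1/2}$. Hence $c$ is a cut for $M=\sqrt m\,M_0$. Taking the farther of this halfspace and a subgradient halfspace gives a cut for $M=M_0$.

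A broader notion appears in \cite{Ara}. A \emph{separating operator} for $C$ assigns to each $x$ a closed convex set $S(x)\supset C$, in such a way that $x^k\to x$ and $\dist(x^k,S(x^k))\to0$ imply $x\in C$. No convex function is involved, and infeasibility is measured by the step length $\dist(x,S(x))$.

\subsection{Our contributions and assumptions}

Fix tolerances $\eps,\delta>0$. The positive constants $L$, $M$ and $R$ below are known to the method.

\begin{assumption}\label{as.g}
The function $g$ is convex and $M$-Lipschitz, $\emptyset\ne C\subset B(0,R)$, and $\delta\le MR$.
\end{assumption}

\begin{assumption}\label{as.F}
The operator $F$ is defined, monotone and $L$-Lipschitz on $\{g\le\delta\}$.
\end{assumption}

The set $C$ may have empty interior, and Lagrange multipliers need not exist.

\begin{theorem}\label{thm.main}
Under Assumptions \ref{as.g} and \ref{as.F}, Algorithm \ref{alg.main} returns an $(\eps,\delta)$-solution after
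\[
O\Big(1+\frac{LR^2}{\eps}\Big)\ \text{evaluations of }F\qquad\text{and}\qquad O\Big(\frac{M^2R^2}{\delta^2}\Big)\ \text{constraint calls}.
\]
The implied constants are absolute. The algorithm stores $O(1)$ vectors, and each of its projections is onto one halfspace or onto the intersection of two.
\end{theorem}

Both bounds are optimal in high dimension (Proposition \ref{prop.lower}). The second contains neither $\eps$ nor any quantity related to $F$. Up to an absolute factor, then, a monotone variational inequality can be solved to any accuracy $\eps$ with the number of constraint calls needed just to find a point with $g(x)\le\delta$. To our knowledge no bound of this kind was known for \eqref{eq.sol}.

Our second result shows that no polynomial analogue holds for separating operators.

\begin{theorem}\label{thm.exp}
Let $d\ge1$ be an integer and $\delta=1/(3d+3)$. There are a dimension $n$ and an affine, monotone, $1$-Lipschitz operator $F$ on $\R^n$ with the following property. For every deterministic method that knows $F$ and makes at most $2^d-2$ calls to a separating operator, there are a nonempty compact convex set $C\subset B(0,6)$ and a separating operator $S$ for $C$, with halfspace values outside $C$, such that the output $u$ satisfies
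\[
\dist(u,S(u))>\delta\qquad\text{or}\qquad\min_{z\in C}\ip{F(u)}{z-u}<-\delta.
\]
\end{theorem}

For gradients of convex functions the same task takes polynomially many calls (Remark \ref{rem.grad}).

The proof of Theorem \ref{thm.main} rests on two observations. First, the number of cuts in Haugazeau's two-halfspace procedure \cite{Hau} is bounded in terms of the multiplier with which it ends (Lemma \ref{lem.proj}). Once the constraint is relaxed by $\delta/2$, this multiplier appears as a gain in the ergodic estimate, so every cut is paid for. The recurrence in that lemma is of the type used for bundle methods \cite{Kiw} and for Haugazeau's method under regularity \cite{Pang}. Amortized counts of separation steps also appear in online learning \cite{GK}.

Second, we pass from the ergodic estimate to \eqref{eq.sol} by recursive regularization, an idea of Allen-Zhu \cite{AZ} that was applied to minimax problems in \cite{CL}. Used in the standard way, it would spend about as many cuts in each stage as in the first, and the number of stages grows as $\eps\to0$. We instead subtract the current averaged operator value from $F$ and add one linear constraint. The current point then becomes both a Slater point and an approximate zero for the new problem. The new multiplier is therefore small, and the costs of the stages decrease geometrically (Lemma \ref{lem.refine}).

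\section{Preliminaries}

Replace $g$ by $\max\{g/M,\nr{\cdot}-R\}$ and $\delta$ by $\delta/M$. This does not change $C$, and an approximate solution of the new problem is one of the old problem. A cut of a function attaining a maximum is a cut of that maximum, so one new constraint call costs one old call. Until the end of Subsection \ref{sub.analysis} we may therefore assume that $M=1$, and we put
\[
D:=4R,\qquad U:=\{g\le\delta\},\qquad\beta:=\frac1{4L}.
\]
Then $U\subset B(0,2R)$ has diameter at most $D$, and $\delta\le D$.

\begin{proposition}\label{prop.proj}
If $X$ is closed and convex, $y=P_X(p)$ and $z\in X$, then $\nr{p-z}^2\ge\nr{p-y}^2+\nr{y-z}^2$.
\end{proposition}

\begin{proof}
Expand the square and use $\ip{p-y}{z-y}\le0$.
\end{proof}

Given finitely many points $y^k\in U$ with weights $\beta_k>0$, and an operator $G$ on $U$, we write
\begin{equation}\label{eq.means}
T=\sum_k\beta_k,\quad\bar y=\sum_k\frac{\beta_k}Ty^k,\quad\bar G=\sum_k\frac{\beta_k}TG(y^k),\quad
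\omega(G)=\sum_k\frac{\beta_k}T\ip{G(y^k)}{y^k-\bar y}.
\end{equation}
The next statement is essentially the transportation formula of \cite{BSS}.

\begin{proposition}\label{prop.transport}
If $G$ is monotone on $U$, then $\omega(G)\ge0$ and
\[
\ip{G(y)-\bar G}{y-\bar y}\ge-\omega(G)\qquad\text{for all }y\in U.
\]
Moreover, $\omega(F)\le LD^2$.
\end{proposition}

\begin{proof}
The number $\omega(G)$ is the weighted mean of $\ip{G(y^k)-G(\bar y)}{y^k-\bar y}$. This gives the first and last claims. The weighted mean of the nonnegative numbers $\ip{G(y)-G(y^k)}{y-y^k}$ equals $\ip{G(y)-\bar G}{y-\bar y}+\omega(G)$.
\end{proof}

We now describe Haugazeau's procedure $\Proj(p,h,\sigma)$, keeping track of its multiplier. Here $p\in\R^n$, $\sigma>0$, and $h$ is convex and $1$-Lipschitz with $\{h\le0\}\ne\emptyset$. Start with $y_0=p$, the affine function $\ell_0=0$, and $W_0=0$. While $h(y_j)>\sigma$, take a cut $c_j$ of $h$ at $y_j$ and let $y_{j+1}$ solve
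\[
\min\ \tfrac12\nr{y-p}^2\quad\text{subject to}\quad\ell_j(y)\le0,\quad c_j(y)\le0.
\]
This problem has a closed-form solution. With its Lagrange multipliers $a,b\ge0$, put $\ell_{j+1}=a\ell_j+bc_j$ and $W_{j+1}=aW_j+b$. The optimality conditions and induction give
\begin{equation}\label{eq.agg}
\ell_j(z)=\ip{p-y_j}{z-y_j}\le W_j\,h(z)\qquad\text{for all }z\in\R^n.
\end{equation}
In particular, each feasible region above contains $\{h\le0\}$.

\begin{lemma}\label{lem.proj}
The procedure stops after $N$ cuts, where
\[
N\le\frac{\dist(p,\{h\le0\})^2}{\sigma^2}\qquad\text{and}\qquad N\le\frac{4W_N}{\sigma}.
\]
\end{lemma}

\begin{proof}
Put $\Phi_j=\nr{p-y_j}^2$ and $h_j=h(y_j)$. By \eqref{eq.agg}, $y_j$ is the projection of $p$ onto $\{\ell_j\le0\}$, a set containing $y_{j+1}$. Proposition \ref{prop.proj} and Definition \ref{def.cut} give
\[
\Phi_{j+1}-\Phi_j\ge\nr{y_{j+1}-y_j}^2\ge h_j^2>\sigma^2.
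\]
Since $\Phi_j\le\dist(p,\{h\le0\})^2$, the first bound follows.

Suppose that $N\ge1$. Write $W=W_N$ and $S_j=\sum_{i=j}^{N-1}h_i^2$, with $S_N=0$. For $j<N$, by \eqref{eq.agg},
\[
S_j\le\Phi_N-\Phi_j=2\ell_N(y_j)-\nr{y_j-y_N}^2\le2Wh_j.
\]
Thus $W>0$, and $S_j-S_{j+1}=h_j^2\ge\max\{\sigma^2,s^2/(4W^2)\}$ for every $s\in[S_{j+1},S_j]$. Each of these $N$ intervals therefore contributes at least $1$ to
\[
\int_0^\infty\frac{ds}{\max\{\sigma^2,\ s^2/(4W^2)\}}=\frac{4W}\sigma.\qedhere
\]
\end{proof}

The last preliminary is a variant of Polyak's switching method \cite{Pol}. It is needed only when $\nr F$ is much larger than $LD$.

\begin{lemma}\label{lem.switch}
Given $a\ne0$ and a point of $U$, one can find with $O(D^2/\delta^2)$ constraint calls a point $x\in U$ such that $\ip ax\le\min\{\ip az:g(z)\le3\delta/4\}$.
\end{lemma}

\begin{proof}
Let $s=\delta/8$, and let $q^*$ attain the minimum. Starting from the given point $q$, repeat the following $\lfloor D^2/s^2\rfloor+1$ times. If $g(q)>7\delta/8$, replace $q$ by its projection onto $\{c\le0\}$, where $c$ is a cut of $g-3\delta/4$ at $q$. Otherwise replace $q$ by $q-sa/\nr a$ and mark the new point, which lies in $U$.

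Each step decreases $\nr{q-q^*}^2$ by at least $s^2$, unless it marks a point with $\ip aq\le\ip a{q^*}$. Initially $\nr{q-q^*}\le D$, so such a point is marked. Return a marked point with the least value of $\ip a\cdot$.
\end{proof}

\section{Two explicit methods with amortized cuts}

\subsection{The algorithms}

We call $(G,h,\sigma,y^0)$ \emph{admissible} if $\sigma>0$, $G$ is monotone and $2L$-Lipschitz on $U$, $h$ is convex and $1$-Lipschitz, and
\[
\emptyset\ne\{h\le0\},\qquad\{h\le\sigma\}\subset U,\qquad h(y^0)\le\sigma/2.
\]
In our applications one value of $G$ costs one value of $F$, and one constraint call gives a value and a cut of $h$.

Both algorithms below record one weighted point per step. The notation \eqref{eq.means} refers to the points recorded so far. Both keep running totals $W$ and $Q$, initially zero, and we put $\lambda:=W/T$. The first is the forward-reflected-backward method \cite{MT} with approximate projections. It is economical in operator values.

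\begin{algo}[Two-halfspace method]\label{alg.frb}
Set $y^{-1}=y^0$. In step $k=0,1,\dots$, let $y^{k+1}$ be the last point of
\[
\Proj\big(y^k-\beta(2G(y^k)-G(y^{k-1})),\,h,\,\sigma\big).
\]
Record $y^{k+1}$ with weight $\beta$. Add the final multiplier of this projection to $W$ and its number of cuts to $Q$. Put $\gamma:=0$.
\end{algo}

The second algorithm is economical in constraint calls. It consults the constraint only after moving a fixed distance.

\begin{algo}[Midpoint method]\label{alg.mid}
Set $b=y^0$ and repeat the following round.
\begin{enumerate}[(a)]
\item Set $q=b$. While $\nr{q-b}<\sigma/4$, make the step
\[
s=\min\Big\{\beta,\frac{\sigma}{8\nr{G(q)}}\Big\},\qquad y=q-sG(q),\qquad q\leftarrow q-sG(y).
\]
In each step, record $y$ with weight $s/2$, and add $1$ to $Q$ if $s<\beta$.
\item Replace $b$ by $(b+q)/2$ and add $1$ to $Q$.
\item While $h(b)>\sigma/2$, take a cut $c$ of $h$ at $b$, put $\nu=c(b)/\nr{\nabla c}^2$, replace $b$ by $b-\nu\nabla c$, and add $\nu$ to $W$ and $1$ to $Q$.
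\end{enumerate}
Only the steps in (a) are called steps. Put $\gamma:=Q\sigma^2/(512T)$.
\end{algo}

\subsection{Convergence analysis}

\begin{lemma}\label{lem.pass}
Run either algorithm on admissible data. Then $h\le\sigma$ at all recorded points and at all points where $G$ is evaluated. After each step there is an affine function $\ell\le\lambda h$ such that
\begin{equation}\label{eq.record}
\omega(G)+\ip{\bar G}{\bar y-z}-\ell(z)+\gamma\le\frac{\nr{y^0-z}^2}{2T}\qquad\text{for all }z\in\R^n,
\end{equation}
and
\begin{equation}\label{eq.Q}
Q\le512\,T(\lambda\sigma+\gamma)/\sigma^2.
\end{equation}
Up to that moment,
\begin{enumerate}[(i)]
\item Algorithm \ref{alg.frb} has used at most $4LT+1$ values of $G$ and $4LT+Q$ constraint calls;
\item Algorithm \ref{alg.mid} has used at most $16LT+2Q$ values of $G$ and $Q$ constraint calls.
\end{enumerate}
\end{lemma}

\begin{proof}
The first two terms of \eqref{eq.record} add up to the weighted mean of $\ip{G(y^k)}{y^k-z}$.

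\emph{Algorithm \ref{alg.frb}.} Every $y^k$ satisfies $h(y^k)\le\sigma$. Let $\ell^{k+1}$ be the final affine function of the projection producing $y^{k+1}$. Put
\[
d^k=y^k-y^{k-1},\quad e^k=\beta\big(G(y^k)-G(y^{k-1})\big),\quad V_k(z)=\tfrac12\nr{y^k-e^k-z}^2+\tfrac12\nr{e^k}^2.
\]
By \eqref{eq.agg} and the inequality $\nr{d+e}^2\ge\frac12\nr d^2-\nr e^2$,
\begin{equation}\label{eq.frb}
\begin{split}
\beta\ip{G(y^{k+1})}{y^{k+1}-z}-\ell^{k+1}(z)
&=\ip{(y^k-e^k)-(y^{k+1}-e^{k+1})}{y^{k+1}-z}\\
&=V_k(z)-V_{k+1}(z)+\nr{e^{k+1}}^2-\tfrac12\nr{e^k}^2-\tfrac12\nr{d^{k+1}+e^k}^2\\
&\le V_k(z)-V_{k+1}(z)+\nr{e^{k+1}}^2-\tfrac14\nr{d^{k+1}}^2.
\end{split}
\end{equation}
We have $\nr{e^{k+1}}\le\frac12\nr{d^{k+1}}$ and $e^0=0$. Summation gives \eqref{eq.record} with $\ell=\frac1T\sum_k\ell^k\le\lambda h$. Lemma \ref{lem.proj} gives $Q\le4\lambda T/\sigma$, and hence \eqref{eq.Q}. There are $4LT$ steps, and each uses one more constraint call than it makes cuts. This proves (i).

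\emph{Algorithm \ref{alg.mid}.} Each round starts with $h(b)\le\sigma/2$, and $G$ is evaluated only within $3\sigma/8$ of $b$. So $h\le\sigma$ at those points. A step from $q$ to $q^+$ has $\nr{q^+-y}\le\frac12\nr{q-y}$, and therefore
\[
s\ip{G(y)}{y-z}=\ip{q-q^+}{y-z}\le\tfrac12\nr{q-z}^2-\tfrac12\nr{q^+-z}^2-\tfrac38\nr{q-y}^2.
\]
Sum this over the steps of a complete or incomplete round, divide by $2$, and use the identity
\[
\tfrac14\nr{b-z}^2-\tfrac14\nr{q-z}^2=\tfrac12\nr{b-z}^2-\tfrac12\nr{\tfrac12(b+q)-z}^2-\tfrac18\nr{b-q}^2.
\]
A cut in (c) moves $b$ to a point $b^+$ with $\nr{b-b^+}>\sigma/2$, and
\[
-\nu c(z)=\tfrac12\nr{b-z}^2-\tfrac12\nr{b^+-z}^2-\tfrac12\nr{b-b^+}^2.
\]
The squared distances to $z$ telescope. The remaining negative terms have absolute value at least $3\sigma^2/1024$ for a step with $s<\beta$, at least $\sigma^2/128$ for each execution of (b), and at least $\sigma^2/8$ for a cut. Each of these exceeds $\sigma^2/512$. This proves \eqref{eq.record} with $\ell=\frac1T\sum\nu c$, and \eqref{eq.Q} holds by the definition of $\gamma$. There are at most $8LT$ steps with $s=\beta$, and (ii) follows.

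Finally, a step moves $q$ by at most $3\sigma/16$. So (b) moves $b$ by less than $\sigma/2$, and (c) starts in $U$. By Proposition \ref{prop.proj},
\begin{equation}\label{eq.loop}
\text{each execution of (c) makes at most }4D^2/\sigma^2\text{ cuts}.
\end{equation}
In particular, the algorithm is well defined.
\end{proof}

Under a Slater condition, the usual quasi-Fej\'er argument shows that the unaveraged iterates of Algorithm \ref{alg.frb} converge with a constant stepsize. The Slater point need not be known. We do not use this fact later.

\begin{proposition}
Suppose that $g$ takes a negative value. Run Algorithm \ref{alg.frb} from $y^0\in U$ with $G=F$, $h=g$ and a tolerance $\sigma_k\in(0,\delta]$ in step $k$, where $\sum_k\sigma_k<\infty$. Then $\{y^k\}$ converges to a point of $\SOL(F,C)$.
\end{proposition}

\begin{proof}
Solutions exist because $C$ is compact. For each solution $x^*$ there is $\lambda^*\ge0$ with $\ip{F(x^*)}{y-x^*}\ge-\lambda^*g(y)$ for all $y$. Here $\nr{e^k}\le\frac14\nr{d^k}$, so \eqref{eq.frb} and monotonicity give
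\[
V_{k+1}(x^*)\le V_k(x^*)-\tfrac3{16}\nr{d^{k+1}}^2+\beta\lambda^*\sigma_k.
\]
Hence $d^k\to0$, $e^k\to0$, and $\nr{y^k-x^*}$ converges. A cluster point of $\{y^k\}$ lies in $C$. Passing to the limit in $\ell^{k+1}(z)\le0$ for $z\in C$ shows that it is a solution. Take it as $x^*$.
\end{proof}

\section{An optimal direct method for the monotone variational inequality problem}

\subsection{The algorithm}

Let $\tau=\delta/2$ and $K=2^{10}$. By the \emph{basic method} we mean Algorithm \ref{alg.frb} if $\eps\ge L\delta^2$, and Algorithm \ref{alg.mid} otherwise.

\begin{algo}\label{alg.main}
\emph{Initial stage.} Put $h=g-\tau$ and $\sigma=\tau/(2K)$, and let $y^0$ be the last point of $\Proj(0,h,\sigma/2)$. Run the basic method on $(F,h,\sigma,y^0)$ until the first step after which
\[
E:=\eps+\lambda\tau+\gamma\qquad\text{satisfies}\qquad TE\ge KD^2.
\]
Freeze this value of $E$, and set $x^0=\bar y$, $w^0=\bar F$ and $\Lambda=4E/\tau$.

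\emph{Safeguard.} If one projection within this run of the basic method requires more than $8D^2/(\tau\sigma)$ cuts, interrupt it and return the point of Lemma \ref{lem.switch} for $a=F(y^0)$.

\emph{Stage $j=0,1,\dots$} Put
\[
\tau_j=(1-2^{-j-2})\delta,\qquad\rho_j=\frac{2^{-j}\tau}{64},\qquad\sigma_j=\frac{\rho_j}{16},\qquad\mu_j=\min\Big\{\frac{2^jE}{D^2},L\Big\},
\]
\[
G_j(z)=F(z)-w^j+\mu_j(z-x^j),\qquad
h_j(z)=\max\Big\{g(z)-\tau_j,\ \frac{\ip{w^j}{z-x^j}}\Lambda\Big\}-\rho_j.
\]
If $\mu_j=L$, make one step of Algorithm \ref{alg.frb} on $(G_j,h_j,\sigma_j,x^j)$ and return the recorded point. Otherwise run the basic method on these data until the first step after which $\mu_jT\ge8$, and set $x^{j+1}=\bar y$ and $w^{j+1}=\bar F$.
\end{algo}

In each stage the recorded points and the totals $T$, $W$ and $Q$ start afresh.

\subsection{Complexity analysis}\label{sub.analysis}

Put $\eta_j=8^{-j}E/K$. We shall maintain the following properties:
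\begin{align}
&g(x^j)\le\tau_j,\label{eq.I1}\\
&\ip{F(y)-w^j}{y-x^j}\ge-\eta_j\quad\text{for all }y\in U,\label{eq.I2}\\
&\ip{w^j}{z-x^j}\ge2^{-j-1}E-\eps\quad\text{for all }z\in C,\label{eq.I3}\\
&\nr{w^j}\le(1-2^{-j-1})\Lambda.\label{eq.I4}
\end{align}
Property \eqref{eq.I3} is the desired inequality with $w^j$ in place of $F(x^j)$ and with some room to spare. Property \eqref{eq.I2} says that $w^j$ is an approximate value of $F$ at $x^j$.

\begin{lemma}\label{lem.safe}
If the safeguard is triggered, the point returned is a $(0,\delta)$-solution.
\end{lemma}

\begin{proof}
Let $p=y^k-\beta(2F(y^k)-F(y^{k-1}))$ be the point being projected. Let $y$ and $W'$ be the point and the multiplier with which the projection would have ended. Lemma \ref{lem.proj} gives $W'\tau>2D^2$. With $a=F(y^0)$ we have $\nr{y-p-\beta a}\le D+2\beta LD=\frac32D$. For $z\in C$ we have $h(z)\le-\tau$, so \eqref{eq.agg} yields
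\[
2D^2<W'\tau\le\ip{y-p}{z-y}\le\beta\ip a{z-y}+\tfrac32D^2.
\]
Thus $\ip a{z-y}>2LD^2$, and in particular $a\ne0$. Since $g(y)\le\tau+\sigma\le3\delta/4$, the point $x\in U$ of Lemma \ref{lem.switch} satisfies $\ip ax\le\ip ay$. Therefore $\ip{F(x)}{z-x}\ge\ip a{z-x}-LD^2>0$.
\end{proof}

\begin{lemma}\label{lem.init}
The initial stage ends with $T\le KD^2/\eps+\beta$ and $Q=O(D^2/\delta^2)$. If the safeguard is not triggered, then \eqref{eq.I1}--\eqref{eq.I4} hold for $j=0$.
\end{lemma}

\begin{proof}
The data are admissible. Each step increases $TE$ by at least $\min\{\eps\beta/2,\sigma^2/512\}$, so the stage ends. Before the last step $TE<KD^2$. At that moment $T<KD^2/\eps$, and $Q\le512KD^2/\sigma^2$ by \eqref{eq.Q}. After that, $T$ grows by at most $\beta$, and $Q$ grows by $O(D^2/\delta^2)$ because of the safeguard or \eqref{eq.loop}.

Convexity gives $h(x^0)\le\sigma$, and hence \eqref{eq.I1}. At the end of the stage $D^2/T\le E/K$ and $\lambda\le E/\tau$. Taking $z=x^0$ in \eqref{eq.record}, we get
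\[
\omega(F)\le\lambda\sigma+\frac{D^2}{2T}\le\frac EK.
\]
Now Proposition \ref{prop.transport} gives \eqref{eq.I2}. For $z\in C$ we have $\ell(z)\le-\lambda\tau$. So \eqref{eq.record} and $\omega(F)\ge0$ give
\[
\ip{w^0}{z-x^0}\ge\lambda\tau+\gamma-\frac{D^2}{2T}\ge E-\eps-\frac E{2K},
\]
which implies \eqref{eq.I3}. If $w^0\ne0$, take $z=x^0-Dw^0/\nr{w^0}$ in \eqref{eq.record}. Then $h(z)\le\sigma+D$ and $\nr{y^0-z}\le2D$, so
\[
\nr{w^0}\le\lambda\Big(1+\frac\sigma D\Big)+\frac{2D}T\le\frac E\tau\Big(1+\frac3K\Big)\le\frac\Lambda2.\qedhere
\]
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem.refine}
Suppose that \eqref{eq.I1}--\eqref{eq.I4} hold for $j$. Then $(G_j,h_j,\sigma_j,x^j)$ is admissible, and the following hold after any step of Algorithm \ref{alg.frb} or \ref{alg.mid} on these data.
\begin{enumerate}[(i)]
\item $\lambda\rho_j+\gamma\le\eta_j$.
\item If $\mu_jT\ge1/4$, the pair $(\bar y,\bar F)$ satisfies \eqref{eq.I1}, \eqref{eq.I3} and \eqref{eq.I4} with index $j+1$.
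\item If $\mu_jT\ge8$, it also satisfies \eqref{eq.I2} with index $j+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the index $j$ from $x,w,G,h,\rho,\sigma,\mu,\eta$. We write $x^+=\bar y$, $w^+=\bar F$, $d=x^+-x$ and $\omega=\omega(F)\ge0$.

The function $h$ is $1$-Lipschitz by \eqref{eq.I4}, and $h(x)=-\rho$ by \eqref{eq.I1}. Since $\tau_j+\rho+\sigma\le\tau_{j+1}$, we have $\{h\le\sigma\}\subset\{g\le\tau_{j+1}\}\subset U$. As $\mu\le L$, the data are admissible. Convexity gives $h(x^+)\le\sigma$. This proves \eqref{eq.I1} with index $j+1$, and also
\begin{equation}\label{eq.reverse}
\ip wd\le\Lambda(\rho+\sigma).
\end{equation}

\emph{Proof of (i).} We have $\bar G=w^+-w+\mu d$ and $\omega(G)=\omega+\mu\,\omega(\mathrm{Id})\ge\omega$. So \eqref{eq.record} gives
\begin{equation}\label{eq.stage}
\omega+\ip{w^+-w+\mu d}{x^+-z}-\ell(z)+\gamma\le\frac{\nr{x-z}^2}{2T}\qquad\text{for all }z\in\R^n.
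\end{equation}
The left side is affine in $z$, with gradient $-r$, where $r=w^+-w+\mu d+\nabla\ell$. Averaging \eqref{eq.I2} over the recorded points gives $\omega+\ip{w^+-w}d\ge-\eta$. Also $\ell(x)\le\lambda h(x)=-\lambda\rho$. Hence the left side of \eqref{eq.stage} at $z=x$ is at least $-\eta+\mu\nr d^2+\lambda\rho+\gamma$. Taking $z=x-Tr$ in \eqref{eq.stage}, we obtain
\begin{equation}\label{eq.key}
\mu\nr d^2+\tfrac12T\nr r^2+\lambda\rho+\gamma\le\eta.
\end{equation}
This proves (i).

\emph{Proof of (iii).} Take $z=x^+$ in \eqref{eq.stage} and use \eqref{eq.key}:
\begin{equation}\label{eq.omega}
0\le\omega\le\ell(x^+)+\frac\eta{2\mu T}.
\end{equation}
Moreover $\ell(x^+)\le\lambda\sigma\le\eta/16$. If $\mu T\ge8$, then $\omega\le\eta/8$, and (iii) follows from Proposition \ref{prop.transport}.

\emph{Proof of (ii).} Put $v=r-\mu d$, so that $w^+=w-\nabla\ell+v$. Put $\theta=\lambda/\Lambda$ and $E_j=2^{-j}E$. Then $\Lambda\rho=E_j/16$ and $\sqrt{\mu\eta}\le E_j/(32D)$. From \eqref{eq.key}, \eqref{eq.omega}, $\mu T\ge1/4$ and the Cauchy--Schwarz inequality we get
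\begin{equation}\label{eq.small}
\theta\le\frac{4^{-j}}{64},\qquad
\nr v\le\sqrt{(2/T+\mu)\eta}\le\frac{3E_j}{32D},\qquad
\ell(x^+)\ge-2\eta\ge-\frac{E_j}{512}.
\end{equation}
Since $\ell\le\lambda h$ on $\R^n$ and $h$ is $1$-Lipschitz, $\nr{\nabla\ell}\le\lambda$. Using $E/D\le\Lambda/4$, we find
\[
\nr{w^+}-\nr w\le\theta\Lambda+\nr v\le2^{-j}\Big(\frac1{64}+\frac3{128}\Big)\Lambda\le2^{-j-2}\Lambda.
\]
This gives \eqref{eq.I4} with index $j+1$.

Now let $z\in C$ and $t=\ip w{z-x}$. Since $g(z)\le0$, we have $\ell(z)\le\lambda h(z)\le\theta\max\{t,0\}$. The function $t\mapsto t-\theta\max\{t,0\}$ is nondecreasing, and $t\ge E_j/2-\eps$ by \eqref{eq.I3}. Hence $t-\ell(z)\ge E_j/2-\eps-E_j/128$. By \eqref{eq.reverse} and \eqref{eq.small},
\begin{align*}
\ip{w^+}{z-x^+}&=t-\ell(z)-\ip wd+\ell(x^+)+\ip v{z-x^+}\\
&\ge\frac{E_j}2-\eps-\Big(\frac1{128}+\frac{17}{256}+\frac1{512}+\frac3{32}\Big)E_j
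\ \ge\ \frac{E_j}4-\eps.
\end{align*}
This is \eqref{eq.I3} with index $j+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}]
Computing the first point $y^0$ takes $O(D^2/\delta^2)$ constraint calls, by Lemma \ref{lem.proj}. If the safeguard is triggered, then $\eps\ge L\delta^2$, and the theorem follows from Lemmas \ref{lem.switch}, \ref{lem.pass}(i), \ref{lem.safe} and \ref{lem.init}. Assume that it is not triggered, and let $J$ be the first index with $\mu_J=L$.

\emph{Correctness.} Suppose that \eqref{eq.I1}--\eqref{eq.I4} hold for some $j\le J$. By \eqref{eq.Q} and Lemma \ref{lem.refine}(i), after each step of stage $j$,
\begin{equation}\label{eq.Qj}
Q\le512\,T\eta_j/\sigma_j^2.
\end{equation}
Each step increases $T$ by at least $\beta/2$ or increases $Q$ by at least $1$, so the stage ends. By Lemmas \ref{lem.init} and \ref{lem.refine} and induction, \eqref{eq.I1}--\eqref{eq.I4} hold for all $j\le J$.

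Stage $J$ records a single point $x$ and has $\mu_JT=1/4$. There $\bar y=x$ and $\bar F=F(x)$. By Lemma \ref{lem.refine}(ii), $x$ is an $(\eps,\delta)$-solution.

\emph{Cost.} Let $T_j$ and $Q_j$ be the final totals in stage $j$. For $j<J$ we have
\[
T_j\le8/\mu_j+\beta\le9\cdot2^{-j}D^2/E.
\]
If $J\ge1$, the same bound holds for $T_J=\beta$, because $L>2^{J-1}E/D^2$. Since $\sigma_j=2^{-j-10}\tau$, inequality \eqref{eq.Qj} then gives
\[
Q_j=O(4^{-j}D^2/\delta^2)\qquad(0\le j\le J).
\]
If $J=0$, Proposition \ref{prop.transport} shows that \eqref{eq.I2} also holds with $LD^2$ in place of $\eta_0$. So do \eqref{eq.key} and \eqref{eq.Qj}, and again $Q_0=O(D^2/\delta^2)$.

Summing over all stages, including the initial one, and using $E\ge\eps$, we get
\[
\sum LT=O(1+LD^2/\eps),\qquad\sum Q=O(D^2/\delta^2).
\]
Each stage $j<J$ has $LT_j\ge8$, so the number of stages is $O(1+LD^2/\eps)$.

If $\eps\ge L\delta^2$, then $LD^2/\eps\le D^2/\delta^2$, and Lemma \ref{lem.pass}(i) gives both bounds. If $\eps<L\delta^2$, then $D^2/\delta^2<LD^2/\eps$. In this case both bounds follow from Lemma \ref{lem.pass}(ii), with part (i) used for the single step of stage $J$. Undoing the normalization gives the stated estimates. Only running sums of the recorded points and operator values have to be stored.
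\end{proof}

\subsection{Algorithm \ref{alg.main} when there is a Slater point}

Under the Slater condition used in \cite{BI12,BBILS}, the method can be made to evaluate $F$ only at feasible points. We return to a general constant $M$.

\begin{corollary}
Let $g$ be convex and $M$-Lipschitz, with $C\subset B(0,R)$ and $\min g\le-s<0$. Let $F$ be defined only on $C$, and be monotone and $L$-Lipschitz there, with $\nr F\le B$. Given $s$, $B$ and $0<\eps\le BR$, one can find an $(\eps,0)$-solution with
\[
O\Big(1+\frac{LR^2}\eps\Big)\ \text{evaluations of }F\qquad\text{and}\qquad
O\Big(\frac{M^2R^2}{s^2}\cdot\frac{B^2R^2}{\eps^2}\Big)\ \text{constraint calls}.
\]
\end{corollary}

\begin{proof}
Let $g(\hat x)\le-s$. Then $B(\hat x,s/M)\subset C$, so $s\le MR$. Put $\delta=s\eps/(4BR)$, and apply Theorem \ref{thm.main} to the constraint function $g+\delta$ with tolerances $(\eps/2,\delta)$. The output $x$ lies in $C$. For $z\in C$, the point $z'=z+(\delta/s)(\hat x-z)$ satisfies $g(z')+\delta\le0$. Hence $\ip{F(x)}{z-x}\ge-\eps/2-2BR\delta/s=-\eps$.
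\end{proof}

\section{Lower bounds}

In this section methods are deterministic. We treat the output of a method as one further query.

\subsection{Optimality of the two bounds}

The following statements are classical in substance; see \cite{NY,OX}. We include proofs for the criterion \eqref{eq.sol}.

\begin{proposition}\label{prop.lower}
Let $N\ge1$ be an integer and $n\ge2N$. Suppose that a method finds an $(\eps,\delta)$-solution of every problem in $\R^n$ satisfying Assumptions \ref{as.g} and \ref{as.F}.
\begin{enumerate}[(i)]
\item If it always makes fewer than $N$ constraint calls, then $N>M^2R^2/(4\delta^2)$.
\item If it always evaluates $F$ fewer than $N$ times, then $N\ge LR^2/(8\eps)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $x^1,\dots,x^N$ be the queries of the relevant kind, padded so that $x^N$ is the output. Choose orthonormal vectors $e_1,\dots,e_N$ one at a time, with $e_k$ orthogonal to $x^1,\dots,x^k$.

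(i) Suppose that $N\le M^2R^2/(4\delta^2)$. Put $a=2\delta/M$, $F=0$ and
\[
g(x)=M\max\big\{\nr x-R,\ a-\ip{e_1}x,\dots,a-\ip{e_N}x\big\}.
\]
Then $a\sum_ie_i\in C$. The value and a subgradient at $x^k$ can be given in terms of $e_1,\dots,e_k$, so the construction is consistent. But $g(x^N)\ge2\delta$, a contradiction.

(ii) Put $g(x)=M(\nr x-R)$, $a=R/(2\sqrt N)$ and
\[
F(x)=\frac L2\Big(x-\sum_{i<N}\ip{e_i}xe_{i+1}-ae_1\Big).
\]
This operator is monotone and $L$-Lipschitz, and it vanishes at $x^*=a\sum_ie_i$. The value $F(x^k)$ involves only $e_1,\dots,e_k$. At $x=x^N$ we have $\ip{F(x)}{\sum_ie_i}=-La/2$, so $\nr{F(x)}\ge LR/(4N)$. The point $z=x^*-\frac R2F(x)/\nr{F(x)}$ lies in $C$, and monotonicity gives $\ip{F(x)}{x-z}\ge\frac R2\nr{F(x)}\ge LR^2/(8N)$.
\end{proof}

\subsection{General separating operators}

We use a binary tree to represent a linear order on $2^d$ points with a margin of order $1/d$. Such margins are known from learning theory; see \cite{FSSS}. Here the tree also keeps the halfspaces that have not yet been revealed hidden from the method.

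\begin{proof}[Proof of Theorem \ref{thm.exp}]
Put $N=2^d$ and $p=d+1$, so that $\delta=1/(3p)$. Regard $\mathbb C^{3N}$ as a real Euclidean space, with $\ip xy=\operatorname{Re}\sum_kx_k\bar y_k$. On $\mathbb C^{3N}\times\R\times\R^{2N}$ define
\[
F(x,r,b)=(\mathrm ix,1,0).
\]
Its linear part is skew, so $F$ is monotone and $1$-Lipschitz.

\emph{The set.} Identify $1,\dots,N$ with the binary words $t=t_1\cdots t_d$ in lexicographic order. Put $t_{d+1}=0$, and let $t|j$ be the prefix of $t$ of length $j$. To each binary word $v$ of length at most $d$ we shall assign $e_v\in\mathbb C^{3N}$, these vectors being orthonormal for the complex inner product. Define the unit vectors
\[
a_t=\frac1{\sqrt p}\sum_{j=0}^d\mathrm i^{\,t_{j+1}}e_{t|j}.
\]
For $s\ne t$, only the longest common prefix of $s$ and $t$ contributes to $\ip{\mathrm ia_s}{a_t}$. It follows that
\begin{equation}\label{eq.order}
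\ip{\mathrm ia_s}{a_t}=\operatorname{sign}(t-s)/p\qquad\text{for all }s,t.
\end{equation}
We shall also choose orthonormal $f_1,\dots,f_N\in\R^{2N}$. With $\xi=\min\{\delta,N^{-1/2}\}$, put
\[
H_t=\{(x,r,b):r+\ip{\mathrm ia_t}x\ge0\},\qquad H_t'=\{(x,r,b):\ip{f_t}b\ge\xi\},
\]
\[
C=\{(x,r,b):\nr x\le4,\ |r|\le4,\ \nr b\le1\}\cap\bigcap_{t=1}^N(H_t\cap H_t').
\]
This set lies in $B(0,6)$ and contains $(0,0,b^*)$, where $b^*=\xi\sum_tf_t$.

\emph{The answers.} We may assume that the queries are distinct and include the output. There are at most $N-1$ of them. Before the first query, fix the vectors $e_v$ that occur in $a_1$. Every later $e_v$ is chosen complex-orthogonal to the first components of all queries made so far. Every $f_t$ is chosen orthogonal to their third components. The dimensions are large enough for this.

On receiving the $k$th query $u=(x,r,b)$, choose $f_k$ and the vectors still missing from $a_{k+1}$. If $\dist(u,H_{k+1})>\delta$, answer $S(u)=H_{k+1}$. Otherwise answer $S(u)=H_k'$, which is at distance $\xi$ from $u$. After the last query, choose all remaining vectors by the same rule.

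At a point $u\notin C$ that was not queried, let $S(u)=\{z:\ip{u-P_C(u)}{z-P_C(u)}\le0\}$. For $u\in C$, let $S(u)=C$. Then $\dist(u,S(u))=\dist(u,C)$ except at the finitely many queries, where $\dist(u,S(u))\ge\xi$. So $S$ is a separating operator for $C$.

\emph{No query succeeds.} Suppose that the $k$th query $u=(x,r,b)$ has $\dist(u,S(u))\le\delta$. Then $\dist(u,H_{k+1})\le\delta$, that is,
\begin{equation}\label{eq.accept}
r+\ip{\mathrm ia_{k+1}}x\ge-\sqrt2\,\delta.
\end{equation}
Let $y=\sum_t\pi_ta_t$ be the projection of $x$ onto $\conv\{a_1,\dots,a_N\}$, written as a convex combination. Put $\Delta=\nr{x-y}$ and $\pi=\sum_{t>k}\pi_t$.

Let $\mathcal V$ consist of the words obtained from a prefix of $k$ ending in $0$ by changing that last letter to $1$. There are at most $d$ of them. Each $t>k$ has exactly one prefix in $\mathcal V$, and no $t\le k$ has any. Thus the vectors $e_v$ with $v\in\mathcal V$ were chosen after the $k$th query was received. The vector $\phi=(1+\mathrm i)\sum_{v\in\mathcal V}e_v$ therefore satisfies
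\[
\ip\phi x=0,\qquad\ip\phi y=\pi/\sqrt p,\qquad\nr\phi\le\sqrt{2p}.
\]
It follows that $\pi\le\sqrt2\,p\Delta$. By \eqref{eq.order},
\[
\ip{\mathrm ia_{k+1}}x\le\Delta+\ip{\mathrm ia_{k+1}}y\le\Delta+\frac{2\pi-1}p\le4\Delta-\frac1p.
\]
Together with \eqref{eq.accept}, this gives $r+4\Delta\ge(3-\sqrt2)\delta>\delta$.

It remains to find $z\in C$ with $\ip{F(u)}{z-u}\le-r-4\Delta$. Put $x'=-4\mathrm i(x-y)/\Delta$, or $x'=0$ if $\Delta=0$. Put $r'=\max_t\,(-\ip{\mathrm ia_t}{x'})$. Then $z=(x',r',b^*)\in C$. Since $y$ is a projection, $\ip{x-a_t}{x-y}\ge\Delta^2$ for every $t$. Using $\ip{\mathrm ix}x=0$, we conclude that
\[
\ip{F(u)}{z-u}=\max_t\,\ip{\mathrm i(x-a_t)}{x'}-r\le-4\Delta-r<-\delta.\qedhere
\]
\end{proof}

\begin{remark}\label{rem.grad}
Let $F=\nabla f$, where $f$ is convex and differentiable with oscillation $V$ on $B(0,R)\supset C$. Put $\mu=\eps/R^2$. At each call, query the minimizer $x$ of $f+\frac\mu2\nr\cdot^2$ over the intersection of the ball with the sets returned so far. Then $\ip{F(x)}{z-x}\ge-\mu\ip x{z-x}\ge-\eps$ for all $z\in C$. Each answer with $\dist(x,S(x))>\delta$ raises the minimum by at least $\mu\delta^2/2$, so there are at most $(1+2V/\eps)R^2/\delta^2$ such answers. Thus the exponential growth in Theorem \ref{thm.exp} does not occur for gradients.
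\end{remark}

\section{Concluding remarks}

For monotone Lipschitz variational inequalities with a Lipschitz convex constraint, the optimal operator cost and the optimal feasibility cost can be attained together by one direct method. This holds for the strong criterion \eqref{eq.sol}, with subgradient or circumcenter cuts, and without a constraint qualification. The proof uses the convex function that the cuts minorize, and Theorem \ref{thm.exp} shows that separation alone is not enough.

The results have limits. We assume a bounded feasible set and a Lipschitz operator, whereas \cite{BBILS} allows unbounded sets and merely continuous operators. The lower bounds concern deterministic methods in high dimension, and better constraint bounds are possible for smooth constraints \cite{WLO}. Our absolute constants are large, and we report no numerical experiments. An adaptive version that needs no knowledge of $L$, $M$ and $R$ would be a natural next step.

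\end{document}
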